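# The sharp Hölder threshold for random-walk density recovery from directed unweighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample points from a density $p$ on $\mathbb R^d$, and join each point $x$ to all points within distance $\varepsilon_n(x)\approx g_n\bar\varepsilon(x)$. Hashimoto, Sun and Jaakkola showed that the rescaled stationary distribution of the random walk on this graph tends to a multiple of $p/\bar\varepsilon^2$. They assumed that $p$ is differentiable and that the stationary distributions are equicontinuous, a property they conjectured.

We remove the equicontinuity assumption and find the exact Hölder exponents at which the formula holds. For $k$-nearest neighbor graphs, it holds for all positive $\alpha$-Hölder densities if and only if $\alpha>1/3$. For radii $g_n\bar\varepsilon$, it holds for all positive $\alpha$-Hölder densities and $\beta$-Hölder $\bar\varepsilon$ if and only if $\alpha+\beta>1$. Both results hold in every dimension, on domains with boundary, and throughout the original range of degrees.

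## 1 Introduction

A directed neighborhood graph records which objects are close to a given object, but not how close they are. A random walk can restore some of this information, because it spends more time where the latent points are dense and the neighborhoods are small. Hashimoto, Sun and Jaakkola [10] made this precise through the formula
$$n\pi_n(x)\to c\,p(x)\bar\varepsilon(x)^{-2}$$
for the stationary distribution $\pi_n$. Together with the out-degrees, the formula identifies the density and the local scale.

Their derivation passes through a diffusion with drift proportional to $\nabla\log p$. The formula itself contains no derivative, so one might expect continuity of $p$ to be enough. We show that it is not. Oscillations of $p$ at the scale of one step can push the walk in a fixed direction. If steps have length $h$ and the density is $\alpha$-Hölder, this drift can be of order $h^{3\alpha-1}$ on a $k$-nearest neighbor graph. For prescribed $\beta$-Hölder radii it can be of order $h^{\alpha+\beta-1}$. We prove the formula whenever these quantities vanish, and we construct counterexamples at the critical exponents.

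### 1.1 Relation to prior work

Von Luxburg and Alamgir [17] posed the problem of estimating a density from an unweighted $k$-nearest neighbor graph. The result we strengthen is [10, Theorem 2.1]. Its equicontinuity hypothesis is Conjecture S1.1 of that paper, and [11] restates the conjecture as eventual equicontinuity. We prove the restated form on compact subsets of the interior.

Generators of these walks were studied for differentiable densities in [16, 9]. Yuan, Calder and Osting [19] proved uniform convergence of PageRank, with rates, on a different directed geometric graph. They assume a $C^{2,\gamma}$ density on the torus, a spatially constant bandwidth and positive teleportation. Regularity estimates for symmetric graph Laplacians appear in [4]. In our setting the generator applied to a smooth function can diverge, and there is neither symmetry nor teleportation. Ordinal embedding [2] recovers points by other means. Our counterexamples concern the stationary formula and do not rule out other estimators.

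Several of our tools come from elsewhere. We integrate against a rough drift using Young's inequality [18], after factoring out an explicit rough part of the solution, as for controlled rough paths [8]. The count $3\alpha>1$ parallels the one in Onsager's conjecture [6]. We also use the gradient formula for the distance to a measure [5] and the Irving–Kirkwood representation of a flux [12]. Effective drifts of periodic nonsymmetric jump processes were studied in [14], and we detect ours with perturbed test functions [7].

## 2 Main results and proof outline

### 2.1 Problem setup

Let $D\subset\mathbb R^d$, $d\ge1$, be bounded, open and connected, with smooth boundary. Write $\mathsf d(x)=\operatorname{dist}(x,\partial D)$, and let $V_d$ be the volume of the unit ball. Draw $x_1,x_2,\dots$ independently from a density $p$ on $D$, and set $\mathcal X_n=\{x_1,\dots,x_n\}$.

In the graph $G_n$, the out-neighborhood of $x$ is $\mathsf{NB}_n(x)=\mathcal X_n\cap B(x,\varepsilon_n(x))$. The radii may depend on the sample. Let $\pi_n$ be the stationary distribution of the simple random walk on $G_n$. If it is not unique, take $\pi_n$ uniform.

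We write $(\star)$ for the following conditions.

- The density $p\in C^{0,\alpha}(\overline D)$ is positive, where $0<\alpha\le1$.
- The deterministic scales satisfy $g_n\to0$ and $ng_n^{d+2}/\log n\to\infty$.
- One of the following holds.

**(A) General radii.** Almost surely, $g_n^{-1}\varepsilon_n$ converges uniformly to a deterministic, positive, continuous function $\bar\varepsilon$ on $\overline D$, and
$$|\varepsilon_n(x)-\varepsilon_n(y)|\le\delta_n(g_n+|x-y|)\quad\text{on }\mathcal X_n,\qquad \delta_n=o(g_n^{1-\alpha}).\tag{1}$$

**(B) Nearest neighbors.** We have $\alpha>1/3$, and $\varepsilon_n(x)$ is the distance from $x$ to the $k$th nearest other sample point, where $k=nV_dg_n^d$. We put $\bar\varepsilon=p^{-1/d}$.

*Remark.* When $\alpha=1$, condition (1) is automatic: use uniform continuity for $|x-y|\le\sqrt{g_n}$ and boundedness otherwise. So (A) contains the setting of [10, Theorem 2.1], without its equicontinuity hypothesis. When $\varepsilon_n=g_n\bar\varepsilon$ with $\bar\varepsilon\in C^{0,\beta}$, we may take $\delta_n=O(g_n^\beta)$, so (1) holds if $\alpha+\beta>1$.

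### 2.2 Statement of results

Let $\Pi=cp\bar\varepsilon^{-2}$, where $c^{-1}=\int_Dp^2\bar\varepsilon^{-2}$.

**Theorem 2.1.** *Under $(\star)$, almost surely, for every compact $D'\subset D$,*
$$\max_{x\in\mathcal X_n\cap D'}|n\pi_n(x)-\Pi(x)|\to0,\qquad\text{and}\qquad \mathcal E_n:=\frac1n\sum_{x\in\mathcal X_n}|n\pi_n(x)-\Pi(x)|\to0.$$

The estimators of [10] are therefore consistent under these weaker conditions. Up to global factors, they depend only on $G_n$ and $d$.

**Corollary 2.2.** *Under $(\star)$, put*
$$\widehat p=\Big(\frac{|\mathsf{NB}_n|}{nV_dg_n^d}\Big)^{\frac2{d+2}}\Big(\frac{n\pi_n}c\Big)^{\frac d{d+2}},\qquad \widehat\varepsilon=g_n\Big(\frac{c\,|\mathsf{NB}_n|}{n^2V_dg_n^d\,\pi_n}\Big)^{\frac1{d+2}}.$$
*Almost surely, $\widehat p\to p$ and $\widehat\varepsilon/\varepsilon_n\to1$ locally uniformly in $D$. If each edge leaving $x$ has weight $\widehat\varepsilon(x)$, the shortest path distance from $x_i$ to $x_j$ tends to $|x_i-x_j|$ whenever $|x_i-x_j|<\mathsf d(x_i)+\mathsf d(x_j)$.*

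Neither regularity threshold can be lowered.

**Theorem 2.3.** *Fix any $d$, $D$ and $(g_n)$ as above. In each of the following settings there is an example with $\limsup_n\mathcal E_n>0$ almost surely.*

1. *The $k$-nearest neighbor graph, with $k=nV_dg_n^d$ and a positive density $p\in C^{0,1/3}$.*
2. *For any given $\alpha\in(0,1)$, radii $g_n\bar\varepsilon$, with positive $p\in C^{0,\alpha}$ and positive $\bar\varepsilon\in C^{0,1-\alpha}$.*

*In these examples $n\pi_n(x_1)$ does not converge almost surely to $\Pi(x_1)$.*

In particular, for $\alpha<1$ the $o$ in (1) cannot be replaced by $O$.

### 2.3 Outline of approach

1. We construct an explicit, nearly stationary measure (Theorem 3.2). For nearest neighbors, its linear error cancels and its quadratic drift is a divergence.
2. We prove a Hölder estimate, with exponent $\theta>1-\alpha$, for the ratio $w$ of the true stationary measure to this one (Theorem 4.3).
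3. We show that mass does not accumulate at the boundary (Lemma 4.4).
4. Every limit of $w$ then solves $\nabla\cdot(p^2\nabla w)=0$ with Neumann conditions, in a weak sense defined by Young integration. It is therefore constant.

Section 5 builds the counterexamples from periodic profiles with nonzero drift. The supplementary proofs contain the calculations for Step 1 and for these profiles.

## 3 The generator and an approximate stationary measure

Write $h=g_n$, $r=\varepsilon_n$, $\omega=h^\alpha$ and $\nu=(\log n/(nh^d))^{1/2}=o(h)$. Let $\mu=p\,1_D\,dx$, and let $\mu_n$ be the empirical measure. Extend $p$ to a Hölder function on $\mathbb R^d$ that is bounded above and away from zero.

All estimates hold almost surely for large $n$. Implicit constants do not depend on $n$ or on the points and balls involved.

### 3.1 Local moments

This subsection uses neither (1) nor the restriction $\alpha>1/3$.

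**Lemma 3.1 (Sampling error).**

(a) *If $A$ is the intersection of an axis-parallel box and a ball of radius $O(h)$, then $|\mu_n(A)-\mu(A)|\lesssim\nu h^d$.*

(b) *Let $\mathcal F_n$ be a deterministic family of functions having an $n^{-2}$-net of polynomial size in the supremum norm. If $F\in\mathcal F_n$ is supported in a ball of radius $\ell\ge h$, then*
$$\Big|\int F\,d(\mu_n-\mu)\Big|\lesssim\nu\ell^d(1+\|F\|_\infty).$$

*Proof.* The relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1] give
$$|\mu_n(A)-\mu(A)|\lesssim\sqrt{\mu(A)\log n/n}+\log n/n$$
uniformly over a class of finite VC dimension, with probability at least $1-n^{-2}$. This gives (a). For (b), apply Bernstein's inequality to the net. Borel–Cantelli completes both arguments. ∎

By (a), for each fixed $\kappa>0$, every ball of radius $\kappa h$ centered in $D$ contains a sample point. Also $r\asymp h$. Hence $G_n$ is strongly connected.

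In case (A), put $\rho=r$. In case (B), define $\rho$ on $\mathbb R^d$ by $\int_{B(x,\rho(x))}p=V_dh^d$, using the extension of $p$. Fix $C_0\ge1$ with $h/C_0\le r,\rho\le C_0h$. By (a), $r=\rho(1+O(\nu))$ wherever $\mathsf d\ge2C_0h$. Call a point or subset of $D$ *deep* if $\mathsf d\ge4C_0h$ on it.

With $c_d=2(d+2)/V_d$, define
$$\mathcal Lf(x)=\frac{c_d}{r(x)^{d+2}}\int_{B(x,r(x))}(f(y)-f(x))\,\mu_n(dy),$$
$$L_sf(x)=\frac{c_d}{s^{d+2}}\int_{B(x,s)}(f(y)-f(x))\,p(y)\,dy.$$
Define $u>0$ on $\mathcal X_n$ by
$$\pi_n\propto u\,\Theta_n,\qquad \Theta_n(x)=\frac{h^2\mu_n(B(x,r(x)))}{V_d\,r(x)^{d+2}},\qquad\int u\,d\mu_n=1.$$
Stationarity is the identity
$$\int u\,\mathcal Lf\,d\mu_n=0\qquad\text{for all }f.\tag{2}$$
We have $\Theta_n\asymp1$ everywhere, and $\Theta_n=p\bar\varepsilon^{-2}+o(1)$ at deep points. So, along any subsequence, $\mathcal E_n\to0$ if and only if $\int|u-1|\,d\mu_n\to0$. To prove Theorem 2.1, it suffices to show that $u\to1$ locally uniformly and in $L^1(\mu_n)$.

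Let $|f|_x=\sum_{j=1}^dh^{j-1}\|\nabla^jf\|$, with suprema taken over $B(x,2C_0h)$. Multiply $f-f(x)$ by a cutoff at scale $h$, and write the product $F$ as $F(y)=\int1_{\{z\le y\}}\partial_1\cdots\partial_dF(z)\,dz$. Lemma 3.1(a) then gives
$$\mathcal Lf(x)=\frac{c_d}{r(x)^{d+2}}\int_{B(x,r(x))\cap D}(f(y)-f(x))p(y)\,dy+O\Big(\frac\nu h|f|_x\Big).\tag{3}$$

Let $K$ be the uniform density on the unit ball, and let $E(z)=\frac{d+2}{2V_d}(1-|z|^2)_+$. On a convolution kernel, the subscript $s$ denotes mass-preserving dilation by $s$. Set
$$b_s=L_s(\mathrm{id})=2\nabla E_s*p,\qquad b(x)=b_{\rho(x)}(x).$$
Then $|b|\lesssim\omega/h$. Where $\mathsf d\ge2C_0h$, equation (3) and Taylor's theorem give
$$\begin{aligned}\mathcal Lf&=L_\rho f+O(\nu|f|_x/h),\\ L_\rho f&=b\cdot\nabla f+p\Delta f+O(\omega\|\nabla^2f\|+h\|\nabla^3f\|).\end{aligned}\tag{4}$$

### 3.2 Approximate balance

In case (A), fix $\theta\in(1-\alpha,1)$. In case (B), decrease $\alpha$ if necessary so that $1/3<\alpha<1/2$, and put $\theta=2\alpha\in(1-\alpha,1)$. Choose $\delta$ with $h^\theta\ll\delta\ll h^{1-\alpha}$, and with $\delta\ge\delta_n$ in case (A). Put $\lambda=\delta^{1/\theta}$. Then
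$$h\ll\lambda\ll1,\qquad\eta:=(\delta\omega+\nu)/h\to0,\qquad |b|\lesssim\omega/h\le\eta\lambda^{-\theta}.$$

Fix a smooth radial probability density $\varphi$ supported in the unit ball and positive at $0$. By Newton's theorem, there is a smooth $\Phi$ supported in $B(0,2)$ with $\Delta\Phi=\varphi-\varphi_2$.

**Theorem 3.2 (Approximate balance).** *There is a deterministic function $a=1+O(\omega)$ with the following properties.*

(i) *At every deep sample point $y$,*
$$\int \frac{a(x)1_{\{|x-y|<r(x)\}}}{r(x)^{d+2}}\,\mu_n(dx)=(1+O(\delta))\frac{a(y)\,\mu_n(B(y,r(y)))}{r(y)^{d+2}}.$$

(ii) *If $\phi$ is Lipschitz and supported in a deep ball of radius $R\ge h$, then*
$$\Big|\int\phi\,ab\,d\mu_n+\int p^2\nabla\phi\,dx\Big|\lesssim R^d(\eta\|\phi\|_\infty+\omega\|\nabla\phi\|_\infty).$$

(iii) *If $h\le\ell\le1$, the ball $B(x_0,2\ell)$ is deep, and $f=\ell^2\Phi((\cdot-x_0)/\ell)$, then*
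$$\Big|\int a\,\mathcal Lf\,d\mu_n\Big|\lesssim\ell^d(\ell^\theta+\delta h/\ell).$$

The proof is in Sections S1 and S2.

### 3.3 Integration against the drift

Suppose that $\gamma+\theta>1$, that $g\in C^{0,\gamma}$, and that $\phi$ is smooth and supported in a ball of radius $R$. Young's inequality [18], applied on coordinate lines, states that
$$\Big|\int g\nabla\phi\Big|\lesssim R^{d-1+\gamma+\theta}[g]_\gamma[\phi]_\theta,\tag{5}$$
where brackets denote Hölder seminorms. By using (5) with a slightly smaller $\theta$, we extend the pairing $\langle\nabla g,\phi\rangle=-\int g\nabla\phi$ to compactly supported $\phi\in C^{0,\theta}$. The extension satisfies (5). It is continuous under uniform convergence with bounded supports and bounded $[\phi]_\theta$.

For a function $v$ on $\mathcal X_n$ and a ball $B$ of radius $R$, define
$$[v]_B=\max_{x,y\in B\cap\mathcal X_n}\frac{|v(x)-v(y)|}{(\lambda+|x-y|)^\theta},\qquad\|v\|_B=\max_B|v|+(\lambda+R)^\theta[v]_B.$$
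If $|\chi|+R|\nabla\chi|\le1$, then $\|\chi v\|_B\lesssim\|v\|_B$.

**Lemma 3.3.** *Let $B$ have radius $R\in[h,1]$, with $2B$ deep. If $v:\mathcal X_n\to\mathbb R^d$ vanishes outside $B$, then*
$$\Big|\int v\cdot ab\,d\mu_n\Big|\lesssim R^{d-\theta}\|v\|_{2B}.$$

*Proof.* Normalize so that $\|v\|_{2B}=1$. For $R\le\lambda$, use $|b|\lesssim\lambda^{-\theta}$.

For $R>\lambda$, interpolate $v$ by a smooth partition of unity at scale $\lambda$, using one sample value in each piece. This gives a field $\phi$ supported in $2B$ with
$$|\phi|\lesssim1,\qquad|\phi-v|\lesssim(\lambda/R)^\theta,\qquad|\nabla\phi|\lesssim R^{-\theta}\lambda^{\theta-1},\qquad[\phi]_\theta\lesssim R^{-\theta}.$$
Since $|b|\lesssim\eta\lambda^{-\theta}$ and $\omega\lambda^{\theta-1}\le\eta$, Theorem 3.2(ii) yields
$$\int v\cdot ab\,d\mu_n=-\int p^2\,\nabla\cdot\phi+O(\eta R^{d-\theta}).\tag{6}$$
By (5), the integral on the right is $O(R^{d-1+\alpha})=O(R^{d-\theta})$. ∎

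**Lemma 3.4 (Boundary layer).** *At sample points that are not deep, $\mathcal L(\mathsf d^2)\gtrsim1$. At these points, $|\mathcal Lf|\le C_f\,\omega/h$ for each $f\in C^\infty(\overline D)$ with zero normal derivative.*

*Proof.* Let $H$ be the tangent half-space at the boundary point nearest to $x$, with inward normal $\mathbf n$. Within $B=B(x,r(x))$, the sets $H$ and $D$ differ by volume $O(h^{d+1})$. So (3) gives
$$\mathcal Lf(x)=c_d\,p(x)\,r(x)^{-d-2}\int_{B\cap H}(f(y)-f(x))\,dy+O(\omega|f|_x/h).$$
The vector $\int_{B\cap H}(y-x)\,dy$ is a nonnegative multiple of $\mathbf n$. The second claim follows because $\nabla f(x)\cdot\mathbf n=O(h)$. For the first, use $|\mathsf d^2|_x=O(h)$ and
$$\mathsf d(x+z)^2-\mathsf d(x)^2=2\mathsf d(x)\,z\cdot\mathbf n+(z\cdot\mathbf n)^2+O(h^3).\qquad∎$$

## 4 Regularity and convergence of the stationary distribution

Throughout this section, $w=u/a$.

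### 4.1 Interior regularity

**Lemma 4.1.** *For every $N\ge1$ there is $N'$ such that, whenever $B'=B(x_0,N'h)$ is deep,*
$$\operatorname*{osc}_{B(x_0,Nh)}w\le N^{-1}\operatorname*{osc}_{B'}w+C_N\,\delta\max_{B'}w.$$

*Proof.* Let $Q(y,dx)$ be the probability kernel proportional to the measure integrated in Theorem 3.2(i). Applying (2) to the indicator of $y$ gives $w=(1+O(\delta))Qw$ at deep points. Fix $m$ and put $N'=N+C_0m$. On $B(x_0,Nh)$ we obtain
$$w=Q^mw+O(m\delta\max_{B'}w).$$

On $B'$ we have $r=(1+o(1))s$ for a single $s\asymp h$. We claim that $Q^m(y,dx)$ is within $o(1)$ in total variation of $K_s^{*m}(x-y)\mu_n(dx)/p(x_0)$. For $m=1$, this follows from Lemma 3.1(a). The inductive step uses
$$\int K_s(z-y)K_s^{*j}(x-z)\,\mu_n(dz)=p(x_0)K_s^{*(j+1)}(x-y)+o(h^{-d}),$$
which follows from the same lemma by Riemann sums on boxes of side $\kappa h$, letting $\kappa\to0$ after $n\to\infty$.

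Another Riemann sum shows that, for $y,y'\in B(x_0,Nh)$,
$$\|Q^m(y,\cdot)-Q^m(y',\cdot)\|_1=\|K_s^{*m}(\cdot-y)-K_s^{*m}(\cdot-y')\|_{L^1}+o(1).$$
By the central limit theorem in total variation, this is less than $1/N$ for a large $m$ depending on $N$. ∎

**Lemma 4.2.** *For every $\kappa>0$ there are $A\ge2$, $t_0>0$ and $C_\kappa$ with the following property. If $x,y\in\mathcal X_n$, $t=h+|x-y|\le t_0$, and $B=B(x,At)$ is deep, then*
$$|w(x)-w(y)|\le(\lambda+|x-y|)^\theta\big(\kappa[w]_B+C_\kappa\max_Bw\big).$$

*Proof.* Let $N\ge C_0$ be large. Take $A=A(N)$ so that $B$ contains all the balls used below. Write $M=[w]_B$, $W=\max_Bw$, $\ell_*=Nt$, and
$$T_\ell(x)=\int(w-w(x))\,\varphi_\ell(\cdot-x)\,d\mu_n.$$

For $Nh\le\ell\le\ell_*$, let $f=\ell^2\Phi((\cdot-x)/\ell)$. Then $\mathcal Lf$ vanishes outside $B(x,3\ell)$. On this ball, (4) gives
$$a\mathcal Lf=p(x)\Delta f+ab\cdot\nabla f+O(\ell^\alpha+h/\ell).$$
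Integrate this identity against $(w-w(x))\,d\mu_n$.

- By (2), the left side gives $-w(x)\int a\mathcal Lf\,d\mu_n$, which Theorem 3.2(iii) controls.
- The Laplacian gives $p(x)\ell^d(T_\ell(x)-T_{2\ell}(x))$.
- By Lemma 3.3, the drift gives $O(\ell^{d+1-\theta}M(\lambda+\ell)^\theta)$.

Since $\alpha>1-\theta$, it follows that
$$|T_\ell(x)-T_{2\ell}(x)|\lesssim W(\ell^\theta+\delta h/\ell)+M(\lambda+\ell)^\theta(\ell^{1-\theta}+h/\ell).$$

Sum over the scales $2^{-j}\ell_*$, stopping at the one in $[Nh,2Nh)$. At that scale, Lemma 4.1 and $h\ll\lambda$ give $|T_\ell(x)|\lesssim\delta(M/N+C_NW)$. Choose $t_0$ so that $(Nt_0)^{1-\theta}\le1/N$. Then
$$|T_{\ell_*}(x)|\lesssim(\lambda+\ell_*)^\theta(M/N+C_NW),$$
with an implicit constant independent of $N$. The same bound holds at $y$.

Finally, writing $\varphi^x=\varphi_{\ell_*}(\cdot-x)$, we have
$$(w(y)-w(x))\int\varphi^y\,d\mu_n=T_{\ell_*}(x)-T_{\ell_*}(y)-\int(w-w(x))(\varphi^x-\varphi^y)\,d\mu_n.$$
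The integral on the left is bounded below, and the last integral is $O(M(\lambda+\ell_*)^\theta/N)$. Hence
$$|w(x)-w(y)|\lesssim(\lambda+|x-y|)^\theta(N^{\theta-1}M+C_NW).$$
Since $\theta<1$, a large $N$ gives the claim. ∎

**Theorem 4.3.** *There is $R_0>0$ such that, for every ball $B$ of radius $R\in[\lambda,R_0]$ with $10B$ deep,*
$$\|w\|_B\lesssim R^{-d}\int_{10B}w\,d\mu_n.$$

*Proof.* We use the absorption argument of Schauder theory, as in [15]. Fix $\kappa$, with $A$ from Lemma 4.2. Consider first any ball $B$ of radius $R$ with $2B$ deep, where $R$ is small and $R/h$ is large in terms of $\kappa$. For $x\in B$ and $|x-y|\le R/(2A)$, Lemma 4.2 gives
$$|w(x)-w(y)|\le2\kappa\Big(\frac{\lambda+|x-y|}{\lambda+R}\Big)^\theta\|w\|_{2B}.$$
Averaging over $y$ yields
$$\max_Bw\le2\kappa\|w\|_{2B}+C_\kappa R^{-d}\int_{2B}w\,d\mu_n.$$
Bounding the differences at more distant pairs by the maximum yields
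$$(\lambda+R)^\theta[w]_B\le2\kappa\|w\|_{2B}+2A\max_Bw.$$

Insert the first bound, with $\kappa/(2A)$ in place of $\kappa$, into the second. Also, $\|w\|_{2B}\lesssim\sup_{z\in2B}\|w\|_{B(z,R/2)}$. For a small enough $\kappa$, we obtain constants $N,R_0,C$ such that
$$\|w\|_B\le2^{-d-1}\sup_{z\in2B}\|w\|_{B(z,R/2)}+CR^{-d}\int_{2B}w\,d\mu_n\qquad(Nh\le R\le R_0).$$

Starting from the ball in the statement, iterate this inequality until the radius drops below $Nh$. All balls encountered lie in $6B$. On the last ones, use $w(y)\lesssim h^{-d}\int_{B(y,C_0h)}w\,d\mu_n$, which follows from (2). The factor $2^{-d-1}$ makes the resulting geometric series converge. ∎

### 4.2 Mass near the boundary

Fix a Whitney partition of unity $(\chi_i)$ of $D$. Each $\chi_i$ is supported in a ball $B_i$ of radius $R_i\le R_0$ and satisfies $|\nabla\chi_i|\lesssim R_i^{-1}$. The balls $10B_i\subset D$ have bounded overlap, and $\mathsf d\asymp R_i$ on $10B_i$. Put
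$$m(t)=\int_{\{\mathsf d<t\}}w\,d\mu_n,\qquad Z=\sup_{t\ge\lambda}m(t)/t<\infty.$$

If a vector field satisfies $|X|+\mathsf d\,|\nabla X|\lesssim1$, then for $t\ge\lambda$,
$$\sum_{R_i\le t}\Big|\int_{\rm deep}\chi_i\,w\,ab\cdot X\,d\mu_n\Big|\lesssim Zt^{1-\theta}.\tag{7}$$
Indeed, the terms with $R_i<\lambda$ total $O(\lambda^{-\theta}m(C\lambda))$. By Lemma 3.3 and Theorem 4.3, each other term is $O(R_i^{-\theta}\int_{10B_i}w\,d\mu_n)$. So the terms with $R_i\asymp s$ total $O(Zs^{1-\theta})$, and we sum over dyadic $s$.

**Lemma 4.4.** *We have $Z\lesssim1$.*

*Proof.* Fix a small $t_0$, and let $\lambda\le t\le t_0/4$. Take $f=\Psi(\mathsf d)$, where $\Psi(0)=0$ and $\Psi'(s)=\psi(s/t)\tilde\psi(s/t_0)$. Here $\psi$ is smooth and nondecreasing, equals the identity on $[0,1]$, and is constant on $[2,\infty)$. The smooth cutoff $\tilde\psi$ equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Then $|\nabla f|+\mathsf d\,|\nabla^2f|\lesssim1$, uniformly in $t$ and $t_0$.

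At points that are not deep, Lemma 3.4 gives $\mathcal Lf\gtrsim1/t$. At deep points, (4) and $h\ll t$ give
$$\mathcal Lf\ge b\cdot\nabla f+\frac{\min p}t1_{\{\mathsf d<t\}}-\frac{o(1)}t1_{\{\mathsf d<3t\}}-C_{t_0}.$$
By (2) and (7),
$$m(t)/t\le C_{t_0}+(o(1)+Ct_0^{1-\theta})Z.$$
For $t>t_0/4$, the same bound follows from $\int w\,d\mu_n\lesssim1$. Choose $t_0$ with $Ct_0^{1-\theta}<1/2$ and take the supremum over $t$. ∎

### 4.3 Identification of the limit

*Proof of Theorem 2.1.* By Theorem 4.3 and Arzelà–Ascoli, every subsequence has a further subsequence along which $w$ converges locally uniformly to a locally $\theta$-Hölder function $w_\infty$. Theorem 4.3 and Lemma 4.4 give
$$\int w_\infty p=1,\qquad\int_{\{\mathsf d<t\}}w_\infty\lesssim t,\qquad[\chi_iw_\infty]_\theta\lesssim R_i^{-d-\theta}\int_{10B_i}w_\infty.$$

Fix $\gamma\in(1-\theta,\alpha)$. For a vector field $X\in C^{0,\gamma}(\overline D)$, define $\mathcal I(X)=\sum_i\langle\nabla\cdot X,\chi_iw_\infty\rangle$. By (5),
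$$|\mathcal I(X)|\lesssim[X]_\gamma\sum_iR_i^{\gamma-1}\int_{10B_i}w_\infty\lesssim[X]_\gamma.\tag{8}$$

Let $f\in C^\infty(\overline D)$ have zero normal derivative. We pass to the limit in (2). By Lemmas 3.4 and 4.4, points that are not deep contribute $O(\lambda\omega/h)=o(1)$. At deep points, (4) gives $\mathcal Lf=p\Delta f+b\cdot\nabla f+o(1)$.

The first term contributes $\int w_\infty p^2\Delta f$ in the limit. For each fixed $i$, equation (6) gives
$$\int\chi_iw\,ab\cdot\nabla f\,d\mu_n\to\langle\nabla(p^2),\chi_iw_\infty\nabla f\rangle.$$
By (7), these limits may be summed over $i$. The product rule now gives
$$\mathcal I(p^2\nabla f)=0.\tag{9}$$

Let $\psi\in C_c^\infty(D)$ have integral zero. Choose smooth positive functions $p_j\to p$ in $C^{0,\gamma}$. Let $f_j\in C^\infty(\overline D)$ be the mean-zero solution of $\nabla\cdot(p_j^2\nabla f_j)=\psi$ with zero normal derivative. The Schauder estimate for this problem [13, Chapter 5] states that $\|f_j\|_{C^{1,\gamma}}\le C\|\psi\|_\infty$, where $C$ depends only on $D$, $\gamma$, a lower bound for $p_j$ and an upper bound for $\|p_j\|_{C^{0,\gamma}}$. By (8) and (9),
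$$\int w_\infty\psi=\mathcal I(p_j^2\nabla f_j)=\mathcal I\big((p_j^2-p^2)\nabla f_j\big)\to0.$$

So $w_\infty$ is constant, and its normalization makes it $1$. Hence $u\to1$ locally uniformly along the whole sequence. Lemma 4.4 upgrades this to convergence in $L^1(\mu_n)$. ∎

## 5 Failure at the critical exponents

We first describe periodic profiles that carry a net drift. Let $y\in\mathbb R/2\pi\mathbb Z$, and let $t,s$ lie in a compact interval $J\subset(0,\infty)$. Write points of $\mathbb R^d$ as $z=(z^1,z')$. Given a wave number $\xi$ and small amplitudes $\sigma,\sigma'$, put $\mathsf p=t+\sigma\phi$, with the following choices.

- For nearest neighbors, $\phi=\sin y+\sin2y$, and $\mathsf r(y)$ solves $\mathsf r^d\int K(z)\,\mathsf p(y+\xi\mathsf rz^1)\,dz=1$. We set $\sigma'=0$.
- For prescribed radii, $\phi=\cos y$ and $\mathsf r=s+\sigma'\sin y$.

Define
$$\mathsf L\Psi(y)=\frac{2(d+2)}{\xi^2\mathsf r(y)^2}\int K(z)\,\mathsf G_y(\xi\mathsf r(y)z^1)\,dz,\qquad\mathsf G_y(q)=(\Psi(y+q)-\Psi(y))\,\mathsf p(y+q).$$

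**Lemma 5.1 (Nonzero drift).** *There is $\xi>0$ with the following property. For every $m$ there are a periodic function $\chi$ and a number $v$ such that*
$$\mathsf L(y+\chi)=v+O(|\sigma|^m+|\sigma'|^m).$$
*The function $\chi$ is smooth in $y$ and in the parameters, and it vanishes when the amplitudes do. Uniformly in $t,s\in J$, as the amplitudes tend to zero, $v=(v_*+o(1))\sigma^3$ for nearest neighbors and $v=(v_*+o(1))\sigma\sigma'$ for prescribed radii. Here $v_*(t,s)$ is continuous and positive.*

The proof is in Section S3.

*Proof of Theorem 2.3.* For nearest neighbors put $\alpha=1/3$ and $m_0=3$. For prescribed radii put $m_0=2$. Let $J$ contain $1$ and $1/|D|$ in its interior.

Choose a box $J_1\times J'$ with closure in $D$. Take nonzero smooth bumps $\zeta,\tilde\zeta\ge0$ with disjoint supports in $J_1$, and a nonzero smooth bump $\psi\ge0$ in $J'$. If $d=1$, omit $\psi$.

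**One scale.** Let $p^0,\varepsilon^0$ be smooth functions of $x^1$ with values in $J$. With $y=\xi x^1/h$, set
$$p^h=p^0+h^\alpha\zeta(x^1)\phi(y),\qquad\varepsilon^h=\varepsilon^0+h^{1-\alpha}\zeta(x^1)\sin y.$$
The second function is used only for prescribed radii.

Define $F$ by $(p^0)^2F'=\zeta-c'\tilde\zeta$, choosing the constants so that $F$ is compactly supported in $J_1$. Let
$$f=F(x^1)\psi(x'),\qquad f_h=f+\frac h\xi\,\partial_1f\;\chi(y).$$
Here $\chi$ comes from Lemma 5.1 with $m$ large, and its parameters are $t=p^0(x)$ and $\sigma=h^\alpha\zeta(x^1)$. For prescribed radii we also take $s=\varepsilon^0(x)$ and $\sigma'=h^{1-\alpha}\zeta(x^1)$.

Suppose that the true functions satisfy $\|p-p^h\|_\infty\le h^{1+\alpha/2}$ and, for prescribed radii, $\|\bar\varepsilon-\varepsilon^h\|_\infty\le h$. Freeze the parameters at $x$, and write $\Psi=y+\chi$. For $|z|\lesssim h$,
$$f_h(x+z)-f_h(x)=\frac h\xi\,\partial_1f\,\big[\Psi(y+\xi z^1/h)-\Psi(y)\big]+z'\cdot\nabla'f+\tfrac12z^T\nabla^2f\,z+o(h^2),$$
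$$p(x+z)=\mathsf p(y+\xi z^1/h)+z\cdot\nabla p^0+o(h).$$
The first expression is $z\cdot\nabla f+o(h)$, and $\mathsf p=p^0(x)+o(1)$. Multiply the two expansions and integrate over $|z|<h\mathsf r(y)$. The term $(z'\cdot\nabla'f)\,\mathsf p$ integrates to zero. Lemma 5.1 gives
$$L_{h\mathsf r(y)}f_h=\mathcal Z+o(1),\qquad\mathcal Z=\frac{\nabla\cdot((p^0)^2\nabla f)}{p^0}+\xi v_*\zeta^{m_0}\partial_1f.\tag{10}$$

The integrand equals $p^0z\cdot\nabla f+o(h)$, so (10) survives a relative change of $O(h)$ in the radius. The actual radius is $h\mathsf r(y)(1+O(h))$ near the support of $f$. For nearest neighbors, this follows from the expansion of $p$ and from $r=\rho(1+O(\nu))$. For fixed $p^0,\varepsilon^0$, all errors are uniform over the allowed $p,\bar\varepsilon$.

The choice of $F$ bounds $\mathcal Z$ independently of $p^0$ and $\varepsilon^0$, because
$$\nabla\cdot((p^0)^2\nabla f)=(\zeta-c'\tilde\zeta)'\psi+(p^0)^2F\Delta\psi.$$
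Likewise $|f_h|_x\le C$ for small $h$, and
$$\int\mathcal Zp^0=\xi\int v_*\zeta^{m_0+1}\psi/p^0\ge c_1>0,$$
where $C$ and $c_1$ are independent of $p^0$ and $\varepsilon^0$.

**Infinitely many scales.** Start from $p^0=1/|D|$ and $\varepsilon^0=1$. Apply the perturbation successively at scales $h_j=g_{n_j}$. After each step, subtract a constant from the density to restore its integral. Integration by parts shows that this constant is $O(h_j^{1+\alpha})$.

Choose the deterministic sequence $n_j$ so sparse that:

- the error in (10) at step $j$ is at most $1/j$;
- the values stay in $J$, and $h_{j+1}\le h_j/2$;
- the normalization at step $j$ and all later changes stay within the tolerances of step $j$.

The limits satisfy $p\in C^{0,\alpha}$ and, for prescribed radii, $\bar\varepsilon\in C^{0,1-\alpha}$. This follows from $\sum_jh_j^\gamma\min(1,\ell/h_j)\lesssim\ell^\gamma$ for $0<\gamma<1$.

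Let $\mathcal Z_j$ be the function in (10) at step $j$. Equations (2), (3) and (10) give $\int u\mathcal Z_j\,d\mu_{n_j}\to0$. Hoeffding's inequality and Borel–Cantelli give $\int\mathcal Z_j\,d\mu_{n_j}\ge c_1-o(1)$. The $\mathcal Z_j$ are uniformly bounded, so $\liminf_j\int|u-1|\,d\mu_{n_j}>0$. Hence $\liminf_j\mathcal E_{n_j}>0$ almost surely.

Finally, exchangeability gives $\mathbb E\,n\pi_n(x_1)=1=\mathbb E\,\Pi(x_1)$. If $n\pi_n(x_1)\to\Pi(x_1)$ almost surely, Scheffé's lemma would give $\mathbb E\,\mathcal E_n\to0$. This contradicts Fatou's lemma along $(n_j)$. ∎

## 6 Recovery of density and distances

*Proof of Corollary 2.2.* By Lemma 3.1(a), $|\mathsf{NB}_n|/(nV_dh^d)\to p\bar\varepsilon^d$ locally uniformly. With Theorem 2.1, this proves the claims about $\widehat p$ and $\widehat\varepsilon$. For distances we adapt the path argument of [1, 10]. Fix a small $\kappa>0$.

The segment from $x_i$ to $x_j$ lies in $D$. From a vertex $x$ within $\kappa h$ of a point of the segment, we can step to a vertex within $\kappa h$ of the point $r(x)-3\kappa h$ further along. Repeating this gives a path of weight at most $(1+O(\kappa))|x_i-x_j|+o(1)$.

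Conversely, an edge leaving a vertex with $\mathsf d\ge\kappa$ has weight at least $1-o(1)$ times its length. This gives the lower bound for paths that stay in $\{\mathsf d\ge\kappa\}$. For any other path, consider the portions before its first and after its last visit to $\{\mathsf d<\kappa\}$. Their total length is at least $\mathsf d(x_i)+\mathsf d(x_j)-2\kappa-O(h)$, which exceeds $|x_i-x_j|$ for small $\kappa$. ∎

## 7 Conclusions

The stationary formula of [10] needs no regularity assumption on the stationary distribution. It does need regularity of the model, and the exact thresholds are $\alpha>1/3$ for nearest neighbors and $\alpha+\beta>1$ for prescribed radii.

We have kept the degree condition of [10] and treated only ball neighborhoods. Our pointwise convergence is uniform away from the boundary, and we do not obtain a rate. It would be useful to know the rate of convergence above the thresholds, and what replaces the formula below them.

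## Supplementary proofs

Both cases of Theorem 3.2 use the following gluing identity. Let $(\psi_j)$ be a smooth partition of unity at scale $h$, with bounded overlap and supports of diameter at most $h$. Suppose that, for $s,s'\asymp h$,
$$H_s=\nabla\cdot Y_s\ \text{ in distributions},\qquad h|H_s-H_{s'}|+|Y_s-Y_{s'}|\lesssim A|s-s'|/h.\tag{11}$$
If $|s_j-s_{j'}|\lesssim\kappa h$ whenever the supports of $\psi_j$ and $\psi_{j'}$ meet, then
$$\sum_j\psi_jH_{s_j}=\nabla\cdot\sum_j\psi_jY_{s_j}+O(A\kappa/h).\tag{12}$$
Indeed, the difference is $-\sum_j\nabla\psi_j\cdot Y_{s_j}$, and $\sum_j\nabla\psi_j=0$.

### S1 Theorem 3.2 for general radii

Take $a=1$. By (1), $r(x)=(1+O(\delta))r(y)$ for $|x-y|\lesssim h$. So (i) follows from Lemma 3.1(a).

For smooth $f$, put $A=\omega\|\nabla f\|_\infty+h^2\|\nabla^3f\|_\infty$, and define
$$\mathcal J_z(x)=p(x)p(x+z)(f(x+z)-f(x)),\qquad Y_s(x)=\frac{c_d}{2s^{d+2}}\int_{|z|<s}z\int_0^1\mathcal J_z(x-tz)\,dt\,dz.$$
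Since $\mathcal J_z(x-z)=-\mathcal J_{-z}(x)$, we have $\nabla\cdot Y_s=pL_sf$. For $|z|\lesssim h$,
$$\mathcal J_z(x)=p(x)^2\big(z\cdot\nabla f+\tfrac12z^T\nabla^2f\,z\big)+O(hA),$$
$$\int_0^1\mathcal J_z(x-tz)\,dt=p(x)^2\,z\cdot\nabla f+O(hA).$$
The Hessian drops out of the second formula because $\int_0^1((1-t)^2-t^2)\,dt=0$.

The main terms contribute $p^2\Delta f$ to $pL_sf$ and $p^2\nabla f$ to $Y_s$, and neither depends on $s$. Hence (11) holds for $H_s=pL_sf$, and $Y_s=p^2\nabla f+O(A)$.

Let $s_j$ be the radius at a sample point in the support of $\psi_j$. By (1), (11) and (12), at sample points with $\mathsf d\ge2C_0h$,
$$L_rf=\sum_j\psi_jL_{s_j}f+O(A\delta/h).$$
Throughout that region,
$$p\sum_j\psi_jL_{s_j}f=\nabla\cdot Y+O(A\delta/h),\qquad Y=\sum_j\psi_jY_{s_j}=p^2\nabla f+O(A).$$

For (ii), take $f$ to be a coordinate function, so that $A=\omega$. It remains to replace $\mu_n$ by $\mu$ in $\sum_j\int\phi\,\psi_jb_{s_j}\,d\mu_n$. Freezing $\phi$ on each support costs $O(R^d\omega\|\nabla\phi\|_\infty)$ in total. Lemma 3.1(b), applied to the family $\psi_jb_s$ indexed by $j$ and $s$, bounds the remaining error by $O(R^d\eta\|\phi\|_\infty)$. Integration by parts gives (ii).

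For (iii), we have $A\lesssim\omega\ell+h^2/\ell$, so $A\delta/h\lesssim\eta\ell+\delta h/\ell$. Use (4), and apply Lemma 3.1(b) to the family $\psi_jL_sf$ indexed by $j,s,x_0,\ell$. The total sampling error is $O(\eta\ell^{d+1})$. The field $Y$ is compactly supported, so its divergence integrates to zero. This proves (iii). ∎

### S2 Theorem 3.2 for nearest neighbors

Here $\omega^2=h^\theta\le\delta$ and $\omega^3/h\le\eta$.

**The correction.** Let $S$ be the uniform probability measure on the unit sphere, and let $I$ be the unit mass at $0$. Define
$$\widehat\Gamma=\frac{\widehat S-\widehat K}{1-\widehat K}.$$
The denominator vanishes only at $0$. Near $0$, both transforms are analytic in $|\xi|^2$, with
$$\widehat K=1-\frac{|\xi|^2}{2(d+2)}+\cdots,\qquad\widehat S=1-\frac{|\xi|^2}{2d}+\cdots.$$
So $\widehat\Gamma$ is smooth with bounded derivatives, and $\widehat\Gamma(0)=-2/d$. Moreover,
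$$\widehat\Gamma=(\widehat S-\widehat K)\sum_{j=0}^d\widehat K^j+\widehat K^{d+1}\widehat\Gamma.$$
The function $\widehat K$ and all its derivatives are $O(|\xi|^{-1})$, so the last term and all its derivatives are integrable. Thus $\Gamma$ is a radial signed measure with finite absolute moments of every order.

Put $\tau=-K*(\tfrac2dI+\Gamma)$. This is a radial function with integral zero, and both $\tau$ and the measure $\nabla\tau$ have finite absolute moments of every order. Differentiating the dilation gives, for each $m$ and $s,s'\asymp h$,
$$\int|\tau_s-\tau_{s'}|\,(1+|z|/h)^m\,dz\lesssim|s-s'|/h.\tag{13}$$
The same bound holds for $K_s$, $E_s$ and $h\nabla E_s$. Define
$$a(x)=1+(\tau_{\rho(x)}*\log p)(x)=1+O(\omega).$$

**A potential for the drift.** Implicit differentiation of $\int_{B(x,\rho)}p=V_dh^d$ shows that $\rho$ is $C^1$ with $|\nabla\rho|\lesssim\omega$. Put $\bar p=(h/\rho)^d$, and let
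$$F(x,s)=s^2V_dh^d-\int(s^2-|y-x|^2)_+\,p(y)\,dy.$$
At $s=\rho(x)$ we have $\partial_sF=0$ and $F=\int_{B(x,\rho)}|y-x|^2p(y)\,dy$. Up to a constant factor, this is the squared distance to the measure of [5]. Define $P$ by
$$F(x,\rho(x))=\tfrac d{d+2}V_dh^{d+2}P(x)^{-2/d}.$$
The gradient of the left side is $-2\int_{B(x,\rho)}(y-x)p(y)\,dy$. Therefore
$$\nabla(P^2)=P^{2+2/d}\,\bar p^{\,-1-2/d}\,b.\tag{14}$$

**Linearization.** Fix $x_0$, and put
$$t=p(x_0),\qquad s=ht^{-1/d},\qquad q=p/t-1,\qquad e=-\tfrac1dK_s*q.$$
Suppose that $|x-x_0|\lesssim\ell$, where $h\le\ell\le1$. Then $|q(x+z)|\lesssim\ell^\alpha(1+|z|/h)$. The equation $(\rho/s)^d(1+K_\rho*q)=1$ gives $|\rho-s|\lesssim h\ell^\alpha$. Since $\partial_sF(x,\rho)=0$, we also have $F(x,\rho)=F(x,s)+O(h^{d+2}\ell^{2\alpha})$.

Together with (13), these facts give the following identities at $x$, each up to $O(\ell^{2\alpha})$:
$$\frac\rho s=1+e,\qquad\frac{\bar p}t=1+K_s*q,\qquad\frac Pt=1+E_s*q,\qquad a=1+\tau_s*q.\tag{15}$$
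The definition of $\tau$ gives the exact identity
$$(K_s-I)*\tau_s*q+\big[2(I-K_s)+d(S_s-K_s)\big]*e=0.\tag{16}$$

**Proof of (i).** First replace $r,\mu_n$ by $\rho,\mu$, and use (15) with $x_0=y$ and $\ell=h$. Because $|\nabla\rho|\lesssim\omega$, the set $\{x:|x-y|<\rho(x)\}$ is star-shaped about $y$. Its radius in the direction $\vartheta$ is $s(1+e(y+s\vartheta)+O(\omega^2))$.

Divide the incoming and outgoing terms of (i) by $V_dts^{-2}$. Up to $O(\omega^2)$, they become
$$1+K_s*\big(\tau_s*q+q-(d+2)e\big)+dS_s*e\qquad\text{and}\qquad1+\tau_s*q-(d+2)e.$$
These agree, by (16) and $K_s*q=-de$.

To return to the sample, note that $|r-\rho|=o(h^2)$. Choose $y'$ within $h^3$ of $y$ in a deterministic net. The incoming indicator lies between the two indicators $1_{\{|x-y'|<\rho(x)\pm h^2\}}$, which differ on a set of volume $O(h^{d+1})$. By Lemma 3.1(b), the additional relative error is $O(h)$. This proves (i).

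**The quadratic drift is a divergence.** Set
$$\Lambda=I+\tau-(2+\tfrac2d)E+(1+\tfrac2d)K.$$
This is an even measure of total mass zero. Applying (14) and (15) with $x_0=x$ gives
$$pab-\nabla(P^2)=H_{s(x)}+O(\omega^3/h),\qquad H_s=(\Lambda_s*p)\,b_s,\quad s(x)=hp(x)^{-1/d}.$$

The vector measure $\mathfrak m_s(dy,dz)=2\Lambda_s(dy)\nabla E_s(z)\,dz$ has vanishing marginals and is odd under $(y,z)\mapsto(-y,-z)$. Let $W_{y,z}(x)=(p(x-y)-p(x-z))^2$. Since $W_{-y,-z}(x)=W_{y,z}(x+y+z)$,
$$H_s(x)=-\frac12\int W_{y,z}(x)\,d\mathfrak m_s=\frac14\int\big[W_{y,z}(x+y+z)-W_{y,z}(x)\big]\,d\mathfrak m_s.$$
Thus $H_s=\nabla\cdot Y_s$, where
$$Y_s(x)=\frac14\int\Big(\int_0^1W_{y,z}\big(x+t'(y+z)\big)\,dt'\Big)(y+z)\otimes d\mathfrak m_s.$$

We have $W_{y,z}\lesssim\omega^2(1+|y-z|/h)^2$. So $|Y_s|\lesssim\omega^2$, and (13) gives (11) with $A=\omega^2$. Apply (12) with $\kappa=\omega$, taking $s_j$ to be a value of $s(\cdot)$ on the support of $\psi_j$. We obtain
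$$pab=\nabla(P^2)+\nabla\cdot Y+O(\omega^3/h),\qquad|Y|\lesssim\omega^2.\tag{17}$$

**Proof of (ii).** Since $P^2=p^2+O(\omega)$, equation (17) gives (ii) with $\mu$ in place of $\mu_n$. Pass to $\mu_n$ as in Section S1, using the deterministic family $\psi_jab$.

**Proof of (iii).** By (4) and Lemma 3.1(b),
$$\int a\mathcal Lf\,d\mu_n=\int apL_\rho f\,dx+O(\eta\ell^{d+1}).$$
Write $L_\rho f=b\cdot\nabla f+U_\rho[p]$, where
$$U_s[g](x)=\frac{c_d}{s^{d+2}}\int_{|z|<s}\big(f(x+z)-f(x)-z\cdot\nabla f(x)\big)\,g(x+z)\,dz.$$
By (17), the drift contributes $-\int P^2\Delta f+O(\ell^{d+\theta})$.

Since $|\nabla^2f|\lesssim1$, we have $|\partial_s^jU_s[1]|\lesssim h^{-j}$ for $j\le2$, and $|\partial_s^jU_s[q]|\lesssim\ell^\alpha h^{-j}$ for $j\le1$. We may therefore insert (15). The terms of order zero integrate to zero. Up to $O(\ell^{d+2\alpha})$, the quantity $t^{-2}\int apL_\rho f$ equals
$$\int\big\{2(\nabla E_s*q)\cdot\nabla f+U_s[q]+qU_s[1]\big\}+\int\big\{(\tau_s*q)\,U_s[1]+e\,s\partial_sU_s[1]\big\}.$$

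The first integral is
$$c_ds^{-d-2}\iint_{|x-y|<s}(f(y)-f(x))(q(x)+q(y))\,dx\,dy,$$
which vanishes by antisymmetry. For the second, note that
$$U_s[1]=\frac{2(d+2)}{s^2}(K_s-I)*f,\qquad s\partial_sU_s[1]=\frac{2(d+2)}{s^2}\big[2(I-K_s)+d(S_s-K_s)\big]*f.$$
The kernels are even, so the second integral vanishes by (16). Since $2\alpha=\theta$, this proves (iii). ∎

### S3 Proof of Lemma 5.1

We solve $\mathsf L\Psi=v$, with $\Psi=y+\chi$, as a formal power series in the amplitudes. The Taylor coefficients of $\mathsf L$ map $y$ and trigonometric polynomials to trigonometric polynomials. Their values are smooth in $(t,s,\xi)$, including at $\xi=0$, because $\mathsf G_y(0)=0$ and $K$ is even.

At zero amplitude, $\mathsf L$ multiplies $e^{ijy}$ by
$$2(d+2)\,t\,(\xi\mathsf r)^{-2}\big(\widehat K(j\xi\mathsf r)-1\big),$$
where we regard the radial function $\widehat K$ as a function of one variable. This factor is nonzero for $j\ne0$, and it equals $-tj^2$ at $\xi=0$.

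So at each order there is a unique constant coefficient of $v$ and a unique mean-zero trigonometric coefficient of $\chi$. Both are smooth in $(t,s,\xi)$. Truncating the series gives the stated remainder, by Taylor's theorem. It remains to find the leading term of $v$. Write $\langle\cdot\rangle$ for the average over a period.

**Lower-order terms vanish.** For prescribed radii, $\sigma=0$ gives $\mathsf Ly=0$. If instead $\sigma'=0$, then $\langle\mathsf p\,\mathsf L\Psi\rangle=0$ by antisymmetry. So $v$ is divisible by $\sigma\sigma'$.

For nearest neighbors, $\phi$ is odd. The reflection $y\mapsto-y$ therefore shows that $v$ is odd in $\sigma$. Its linear coefficient is the average of a convolution of $\phi$, which is zero. So $v$ is divisible by $\sigma^3$.

**The leading term does not vanish.** Coefficient by coefficient, as $\xi\to0$,
$$\mathsf L\Psi=\mathsf G_y''(0)+\frac{\xi^2\mathsf r^2}{4(d+4)}\mathsf G_y''''(0)+O(\xi^4),\qquad\mathsf G_y^{(j)}(0)=(\mathsf p\Psi)^{(j)}-\Psi\mathsf p^{(j)}.$$
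The function $\mathsf p\,\mathsf G_y''(0)=(\mathsf p^2\Psi')'$ has average zero. Hence at $\xi=0$ we have $v=0$ and $\mathsf p^2\Psi'=c_*$, where $c_*=\langle\mathsf p^{-2}\rangle^{-1}$.

Still at $\xi=0$, both $\mathsf p$ and $\mathsf p\Psi$ solve $g''=(\mathsf p''/\mathsf p)g$, and their Wronskian is $c_*$. It follows that $\mathsf p\,\mathsf G_y''''(0)=2c_*(\mathsf p''/\mathsf p)'$. Multiplying the expansion by $\mathsf p$ and averaging gives
$$v=\frac{\xi^2c_*}{2(d+4)\,t}\big\langle\mathsf r_0^2\,(\mathsf p''/\mathsf p)'\big\rangle+O(\xi^3),\qquad\mathsf r_0=\mathsf r|_{\xi=0}.$$

For prescribed radii, the coefficient of $\sigma\sigma'$ in this average is $(2s/t)\langle\sin^2y\rangle=s/t>0$.

For nearest neighbors, $\mathsf r_0=\mathsf p^{-1/d}$. Two integrations by parts give
$$\big\langle\mathsf p^{-2/d}(\mathsf p''/\mathsf p)'\big\rangle=\frac{2(d+1)}{d^2}\big\langle\mathsf p^{-3-2/d}(\mathsf p')^3\big\rangle.$$
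Its coefficient of $\sigma^3$ is positive, because $\langle(\cos y+2\cos2y)^3\rangle=3/2$.

In both cases, a sufficiently small fixed $\xi>0$ makes $v_*$ positive for all $t,s\in J$. ∎

## References

[1] M. Alamgir and U. von Luxburg. Shortest path distance in random k-nearest neighbor graphs. *ICML*, 2012.

[2] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017.

[3] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[4] J. Calder, N. García Trillos and M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.*, 2022.

[5] F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.*, 2011.

[6] P. Constantin, W. E and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.*, 1994.

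[7] L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A*, 1989.

[8] M. Gubinelli. Controlling rough paths. *J. Funct. Anal.*, 2004.

[9] H. Guérin, D.-T. Nguyen and V.-C. Tran. Strong uniform convergence of Laplacians of random geometric and directed kNN graphs on compact manifolds. arXiv:2212.10287.

[10] T. B. Hashimoto, Y. Sun and T. S. Jaakkola. Metric recovery from directed unweighted graphs. arXiv:1411.5720.

[11] T. B. Hashimoto, Y. Sun and T. S. Jaakkola. From random walks to distances on unweighted graphs. arXiv:1511.00573.

[12] J. H. Irving and J. G. Kirkwood. The statistical mechanical theory of transport processes IV. *J. Chem. Phys.*, 1950.

[13] G. M. Lieberman. *Oblique Derivative Problems for Elliptic Equations*. World Scientific, 2013.

[14] A. Piatnitski and E. Zhizhina. Homogenization of biased convolution type operators. arXiv:1812.00027.

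[15] L. Simon. Schauder estimates by scaling. *Calc. Var. Partial Differential Equations*, 1997.

[16] D. Ting, L. Huang and M. I. Jordan. An analysis of the convergence of graph Laplacians. *ICML*, 2010.

[17] U. von Luxburg and M. Alamgir. Density estimation from unweighted k-nearest neighbor graphs: a roadmap. *NIPS*, 2013.

[18] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.

[19] A. Yuan, J. Calder and B. Osting. A continuum limit for the PageRank algorithm. arXiv:2001.08973.
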